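\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}{\frac1M\sum_{m=1}^M}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Analysis of Karcher Means for Restricted PSD Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Sun proved a first-order expansion of the Karcher mean of restricted positive semi-definite matrices, and deduced that the distributed algorithm LRC-dPCA attains the rate of full sample PCA. We give a short, elementary proof of both results. It rests on two facts: the reduced Cholesky factor is Lipschitz with a constant free of the dimension, and the Karcher mean agrees with the arithmetic mean up to a quadratic error. No QR expansion, eigenvector alignment or entrywise concentration is needed. The argument also removes the factors $\sqrt p$ from the error bound for LRC-dPCA.
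\end{abstract}

\section{Introduction}

Low-rank positive semi-definite (PSD) matrices are common summaries of data, and one often has to average several of them. The arithmetic mean usually raises the rank. A remedy is to put a metric $d$ on a manifold $\mathcal M$ of fixed-rank matrices and use the Karcher mean \citep{Karcher77},
\[
\tilde A=\operatorname*{argmin}_{B\in\mathcal M}\sum_{m=1}^M d^2(B,A^m).
\]
On the manifold of restricted $p\times p$ PSD matrices of rank $K$, introduced by \citet{Neuman21}, this mean is computed by averaging Cholesky factors. Applied to local covariance estimates, it gives a one-round algorithm for distributed principal component analysis (PCA), called LRC-dPCA.

The statistical theory of this mean is due to \citet{CLS}, cited below as CLS. Their main theorem (CLS, Theorem 3.3) expands the Cholesky factor of $\tilde A$ under an arbitrary signal-plus-noise model, with a remainder that is quadratic in the max norm. Their main application (CLS, Theorem 4.6) bounds the error of LRC-dPCA. For the first result they expand a QR decomposition, following $K(K-1)/2$ plane rotations by induction. For the second they also align the local eigenvectors, import an eigenvector expansion from \citet{Fan19}, and prove an entrywise concentration bound through Gaussian widths.

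We avoid all of these steps by comparing $\tilde A$ with the arithmetic mean $\bar A$. If $A^m=N^mN^{m\top}$ and $\bar N$ is the average of the factors, then
\begin{equation}\label{eq:var}
\bar A-\bar N\bar N^\top=\avg (N^m-\bar N)(N^m-\bar N)^\top .
\end{equation}
The right side is already quadratic. So a Lipschitz bound on the factors is enough, and no individual factor has to be expanded.

This has three consequences. First, the main theorem of CLS becomes a verification: the proposed expansion is itself a Cholesky factor, and multiplying it by its transpose gives $\bar A$ up to a quadratic error. Second, the analysis of LRC-dPCA reduces to averaging two exact identities for spectral projectors. Third, the argument works in the Frobenius norm as well as the max norm, so the PCA bound no longer involves the ambient dimension. The deterministic proofs use only basic linear algebra. The probabilistic PCA bound also uses the standard concentration inequality for sample covariances, a version of which CLS use too.

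Section~\ref{sec:2} recalls the manifold. Section~\ref{sec:3} treats the Karcher mean, Section~\ref{sec:4} treats distributed PCA, and Section~\ref{sec:5} concludes. Complete proofs are in the Appendix.

\subsection{Related work}

\noindent{\bf Cholesky factors and means.}
The geometry of \citet{Neuman21} extends the log-Cholesky metric of \citet{Lin19}. They show that the reduced Cholesky map is a diffeomorphism and compute its differential, which identifies the linear term of the expansion for fixed $p$. We know of no proof of the two theorems above other than that of CLS. Perturbation bounds for Cholesky factors are classical \citep{Sun91,Stewart93,Edelman95}, as is the device of separating a lower from an upper triangular matrix. Lemma~\ref{lem:lip} is a version for rectangular factors that is uniform in $p$. That means taken in different coordinates differ only at second order is familiar from the delta method. Identity \eqref{eq:var} makes this quantitative without derivatives.

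\medskip\noindent{\bf Distributed PCA.}
Averaging the linear part of local errors and bounding the rest is the usual plan for one-round estimators \citep{Zhang13,Fan19}, and we follow CLS in using it. \citet{Bhaskara19} analyze the arithmetic mean of local low-rank approximations. The first bound in Lemma~\ref{lem:proj} is a Davis--Kahan inequality, for which we reproduce the variational proof of \citet{Vu13}. For small perturbations, a bound like the second also follows from Lemma 2 of \citet{Fan19}. We derive it directly from commutation and idempotence, the two relations used in density-matrix perturbation theory \citep{McWeeny62}.

\medskip\noindent{\bf Notation.}
A bar denotes an arithmetic mean over $m=1,\dots,M$. For $F\in\RR^{p\times K}$, the top $K\times K$ block is $F_1$. The spectral, Frobenius and entrywise maximum norms are $\norm\cdot_2$, $\norm\cdot_\rF$ and $\norm\cdot_{\max}$, and $\langle X,Y\rangle=\Tr(X^\top Y)$.

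\emph{The symbol $\norm\cdot$ stands for either $\norm\cdot_{\max}$ or $\norm\cdot_\rF$, with one choice kept throughout a statement and its proof.} Both norms are monotone in the absolute values of the entries. Both satisfy $\norm{XY}\le K\norm X\norm Y$ when $X$ has $K$ columns, and both are within a factor $K$ of $\norm\cdot_2$ on $K\times K$ matrices.

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $X=\cO(b)$ if $\norm X\lesssim b$. These constants, and the thresholds meant by ``small enough'', depend only on $K$ and on the constant $C$ in the assumptions. They never depend on $p$, $M$ or $n$.

\section{The Restricted PSD Manifold}\label{sec:2}

We recall what we need from \citet{Neuman21}. The set $S^*(p,K)$ consists of the $p\times p$ PSD matrices of rank $K$ whose first $K$ columns are linearly independent. Equivalently, these are the PSD matrices of rank at most $K$ whose leading $K\times K$ block is positive definite. Let $\cL^*(p,K)$ be the set of $F\in\RR^{p\times K}$ for which $F_1$ is lower triangular with positive diagonal. Each $B\in S^*(p,K)$ equals $FF^\top$ for exactly one $F\in\cL^*(p,K)$, its \emph{reduced Cholesky factor} $\fh(B)$.

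The metric is Euclidean in the entries of $\fh(B)$ once the diagonal entries are replaced by their logarithms. Hence, with $N^m=\fh(A^m)$, the Karcher mean of $A^1,\dots,A^M$ is $\tilde A=\tilde N\tilde N^\top$, where
\begin{equation}\label{eq:mean}
\tilde N_{ij}=\bar N_{ij}\quad(i\ne j),\qquad
\tilde N_{ii}=\Big(\prod_{m=1}^M N^m_{ii}\Big)^{1/M}\quad(i\le K).
\end{equation}

\section{Analysis of the Karcher Mean}\label{sec:3}

Fix a signal $A\in S^*(p,K)$, and put $N=\fh(A)$ and $R=N_1$. In Sections~\ref{sec:3.1} and~\ref{sec:3.2}, let $C$ be any number with
\begin{equation}\label{eq:ass}
\norm N\le C,\qquad \norm{R^{-1}}_2\le C.
\end{equation}
This does not restrict $A$. It only records what the constants depend on. Note that $1/C\le R_{ii}\le C$.

\subsection{Comparison with the arithmetic mean}\label{sec:3.1}

We first show that nearby matrices have nearby factors.

\begin{lemma}[Lipschitz Bound]\label{lem:lip}
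There is a constant $c>0$ such that every PSD matrix $B$ of rank at most $K$ with $\norm{B-A}\le c$ lies in $S^*(p,K)$, and any two such matrices satisfy
\[
\norm{\fh(B')-\fh(B)}\lesssim\norm{B'-B}.
\]
\end{lemma}

The reason is that, for a triangular $J$ with positive diagonal, each entry of the identity lies between the corresponding entries of $J$ and $J^{-\top}$. Combining the lemma with \eqref{eq:var} gives the comparison.

\begin{lemma}[Karcher and Arithmetic Means]\label{lem:means}
Let $A^1,\dots,A^M$ be PSD of rank at most $K$. If $\delta=\max_m\norm{A^m-A}$ is small enough, then all $A^m$ lie in $S^*(p,K)$ and
\[
\tilde A=\bar A+\cO(\delta^2).
\]
\end{lemma}

\subsection{The signal-plus-noise model}\label{sec:3.2}

Let $\cU(X)$ be the strictly upper triangular part of a square matrix $X$. As in CLS, define the skew-symmetric matrix
\[
f_R(Y)=\cU(R^{-1}Y)-\cU(R^{-1}Y)^\top,\qquad Y\in\RR^{K\times K}.
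\]

\begin{theorem}[Expansion of the Karcher Mean]\label{thm:main}
Let $A^m=(N+E^m)(N+E^m)^\top$ with arbitrary $E^m\in\RR^{p\times K}$. If $\epsilon_0=\max_m\norm{E^m}$ is small enough, then all $A^m$ lie in $S^*(p,K)$, and the reduced Cholesky factor of their Karcher mean satisfies
\[
\tilde N=N+\bar E-Nf_R(\bar E_1)+\cO(\epsilon_0^2).
\]
\end{theorem}

With the max norm this is Theorem 3.3 of CLS. The threshold and the constant depend only on $K$ and on bounds for $\norm N_{\max}$ and $\norm{R^{-1}}_2$. Their Corollary 3.4 follows as well. Indeed, $\norm{f_R(Y)}_\rF\le\sqrt2C\norm Y_\rF$, so if also $\norm N_2\le C$, then $\norm{\tilde N-N}_\rF\lesssim\norm{\bar E}_\rF+\sqrt p\,\epsilon_0^2$.

\subsection{The intrinsic model}

Theorem 3.1 of CLS concerns Gaussian noise in the flat coordinates. It is independent of the results above, and its proof is already short. We include it with essentially their argument, in order to supply a hypothesis that is missing from its statement.

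\begin{proposition}[Intrinsic Model]\label{prop:int}
Let $N^m_{ij}=N_{ij}+E^m_{ij}$ for $i>j$ and $N^m_{ii}=N_{ii}\exp(E^m_{ii})$, where the $E^m_{ij}$, $i\ge j$, are independent $\mathcal N(0,\sigma^2)$ variables. Suppose that $\norm A_2\le C$ and $pK\sigma^2/M\le C$. Then $\norm{\tilde A-A}_\rF\lesssim\sqrt{pK\sigma^2/M}$ with probability at least $1-e^{-pK/8}$.
\end{proposition}

\begin{remark}
The condition on $pK\sigma^2/M$ cannot be dropped if the constant is to be free of $p$. Take $K=M=\sigma=1$ and $A=e_1e_1^\top$. The trailing $(p-1)\times(p-1)$ block of $\tilde A-A$ is $gg^\top$ for a standard normal vector $g$. Its Frobenius norm is of order $p$, not $\sqrt p$.
\end{remark}

\section{Application to Distributed PCA}\label{sec:4}

\subsection{The setting and LRC-dPCA}

Each of $M$ machines holds $n$ observations. All are independent copies of a centered vector $x\in\RR^p$ with covariance $\Sigma$. We assume that $x$ is sub-Gaussian, meaning $\norm{u^\top x}_{\psi_2}\le C(u^\top\Sigma u)^{1/2}$ for all $u$, where $\norm\xi_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|\xi|^q)^{1/q}$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and put $\Delta=\lambda_K-\lambda_{K+1}$ and $r=\Tr(\Sigma)/\lambda_1$.

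Let $\hat\Sigma^m=n^{-1}\sum_i x_i^mx_i^{m\top}$ be the sample covariance on machine $m$. Let $\Pi$ and $\Pi^m$ be the orthogonal projectors onto the spans of $K$ leading eigenvectors of $\Sigma$ and $\hat\Sigma^m$, with ties broken arbitrarily. Set
\[
A=\Sigma^2\Pi,\qquad A^m=(\hat\Sigma^m)^2\Pi^m .
\]
These are the matrices $V\Lambda^2V^\top$ and $\hat V^m(\hat\Lambda^m)^2\hat V^{m\top}$ of CLS. LRC-dPCA returns the column space of the Karcher mean $\tilde A=\tilde N\tilde N^\top$ of the $A^m$. It is \emph{defined} when all $A^m$ lie in $S^*(p,K)$.

\subsection{Error bounds}

We keep the assumptions of CLS, whose constants also depend on $K$ and $\Delta$. Thus $A\in S^*(p,K)$, $N=\fh(A)$, $R=N_1$, and
\begin{equation}\label{eq:pca}
\lambda_1\le C,\qquad \Delta\ge1/C,\qquad\norm{R^{-1}}_2\le C.
\end{equation}
Write
\[
\cE^m=\hat\Sigma^m-\Sigma,\qquad \epsilon=\max_m\norm{\cE^m}_2/\Delta,\qquad D^m=\Pi^m-\Pi .
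\]
Then $\bar\cE$ is the error of the full sample covariance. By Lemma~\ref{lem:means} we only have to control the arithmetic mean $\bar A$, and for this it suffices to control the projectors.

\begin{lemma}[Averaging Projectors]\label{lem:proj}
For every value of $\epsilon$,
\[
\norm{D^m}_\rF\le\sqrt{8K}\,\epsilon,\qquad
\norm{\bar D}_\rF\le\frac{2\sqrt K}{\Delta}\norm{\bar\cE}_2+14K\epsilon^2 .
\]
\end{lemma}

\begin{theorem}[Error of LRC-dPCA]\label{thm:pca}
Assume \eqref{eq:pca}.
\begin{enumerate}
\item[(a)] LRC-dPCA is defined if $\epsilon$ is small enough. Whenever it is defined,
\[
\norm{\tilde N-N}_\rF\lesssim\norm{\bar\cE}_2+\min\{\epsilon,\epsilon^2\}.
\]
\item[(b)] For each $t\ge1$, the following holds with probability at least $1-2e^{-t}$. LRC-dPCA is defined if $(r+t+\log M)/n$ is small enough, and whenever it is defined,
\[
\norm{\tilde N-N}_\rF\lesssim\sqrt{\frac{r+t}{Mn}}+\frac{r+t+\log M}{n}.
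\]
\end{enumerate}
\end{theorem}

Let us check that this contains Theorem 4.6 of CLS. They write $A^m=(N+\hat E^m)(N+\hat E^m)^\top$ for particular matrices $\hat E^m$, and assume that $\epsilon\le1/10$ and that $\epsilon_0=\max_m\norm{\hat E^m}_{\max}$ is small. The algorithm is then defined, by Theorem~\ref{thm:main}. Their deterministic bound has order $\norm{\bar\cE}_2+\epsilon^2+\sqrt p\,\epsilon_0^2$, and part (a) gives it without the last term.

Their probabilistic bound, stated with probability $1-4/p$, has order
\begin{equation}\label{eq:old}
\frac{\sqrt r\log p}{\sqrt{Mn}}+\frac{\tilde r_1}{n}+\frac{\sqrt p\,r^2\log^4(pM)}{n^2},
\qquad \tilde r_1=\max\{r\log^2(pM),\sqrt p\log(pM)\}.
\end{equation}
This is vacuous for $p\le4$. For $p>4$, take $t=\log p$ in part (b). Since $r+\log p\le2r\log^2p$ and $r+\log(pM)\le2\tilde r_1$, we obtain \eqref{eq:old} without its third term, with probability at least $1-2/p$. The first term dominates when $n\gtrsim M\tilde r_1^2/(r\log^2p)$, which is their final assertion.

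The gain is largest when the effective rank is small. For bounded $r$ and $M\le p$, their condition for reaching the first term of \eqref{eq:old} is $n\gtrsim Mp$. Part (b) needs only that $n$ exceed a constant multiple of $M+\log p$.

\begin{remark}
The bounds pass to the eigenspace. Let $\tilde\Pi$ project onto the column space of $\tilde N$. The matrix $N$ has the same range as $\Pi$ and smallest singular value $\lambda_K$, so
\[
\norm{\tilde\Pi-\Pi}_\rF=\sqrt2\,\norm{(I-\tilde\Pi)\Pi}_\rF
\le\frac{\sqrt2}{\lambda_K}\norm{(I-\tilde\Pi)N}_\rF\le\frac{\sqrt2}{\lambda_K}\norm{\tilde N-N}_\rF .
\]
\end{remark}

\section{Concluding Remarks}\label{sec:5}

Near a well-conditioned signal, the Karcher mean on $S^*(p,K)$ is the arithmetic mean up to a quadratic error. Together with the Lipschitz bound, this accounts for both the expansion of CLS and the accuracy of LRC-dPCA. The factor $\sqrt p$ in the earlier PCA bound came from converting a max-norm remainder to the Frobenius norm, and entrywise concentration served to offset it. Both disappear when one works in the Frobenius norm from the start.

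Like CLS, we treat $K$ and $\norm{R^{-1}}_2$ as constants. The latter grows with $p$ when the leading eigenvectors are spread over all coordinates, and we have not sought the sharp dependence on it.

\appendix
\section*{APPENDIX}

\section{Proof of Lemma \ref{lem:lip}}

\begin{proof}
The leading block of $A$ is $RR^\top\succeq C^{-2}I$. With $c=1/(2KC^2)$, the leading blocks of $B$ and $B'$ are therefore $\succeq\frac12C^{-2}I$. So $B,B'\in S^*(p,K)$, and their factors $F=\fh(B)$ and $G=\fh(B')$ satisfy $F_1^{-1},G_1^{-1}=\cO(1)$. Put
\[
J=F_1^{-1}G_1,\qquad H=G-FJ^{-\top}=(GG_1^\top-FF_1^\top)\,G_1^{-\top}.
\]
The matrix in parentheses consists of the first $K$ columns of $B'-B$. Hence $\norm H\lesssim\norm{B'-B}$.

Since $J$ is lower triangular with positive diagonal, each entry of $I$ lies between the corresponding entries of $J$ and $J^{-\top}$. Indeed, off the diagonal one of the two is $0$, and on the diagonal they are $J_{ii}$ and $1/J_{ii}$. Thus
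\[
\norm{I-J^{-\top}}\le\norm{J-J^{-\top}}=\norm{F_1^{-1}H_1}\lesssim\norm H .
\]
As $G-F=H-F(I-J^{-\top})$, we get $\norm{G-F}\lesssim(1+\norm F)\norm{B'-B}$. The case $B=A$ shows that every factor in question is $\cO(1)$, and the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem:means}}

\begin{proof}
By Lemma~\ref{lem:lip}, $A^m\in S^*(p,K)$ and $N^m=N+\cO(\delta)$. Hence $\bar N=\cO(1)$, and \eqref{eq:var} gives $\bar A=\bar N\bar N^\top+\cO(\delta^2)$. It remains to show that $\tilde N=\bar N+\cO(\delta^2)$.

By \eqref{eq:mean}, only the $K$ diagonal entries differ. Write $N^m_{ii}=R_{ii}(1+u_m)$, so that $|u_m|\lesssim\delta$. The inequality of arithmetic and geometric means, the bound $e^v\ge1+v$, and the bound $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ give, in turn,
\[
1+\bar u\ \ge\ \frac{\tilde N_{ii}}{R_{ii}}\ \ge\ 1+\avg\log(1+u_m)\ \ge\ 1+\bar u-\max_m u_m^2 .
\]
Since $\bar N_{ii}=R_{ii}(1+\bar u)$, this proves the claim.
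\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $T=\bar E-Nf_R(\bar E_1)$, so that $T=\cO(\epsilon_0)$. With $X=R^{-1}\bar E_1$, its top block is
\[
T_1=R\big(X-\cU(X)+\cU(X)^\top\big),
\]
a product of lower triangular matrices. As $R_{ii}\ge1/C$, we have $N+T\in\cL^*(p,K)$ for small $\epsilon_0$. Thus $N+T=\fh(B)$ for $B=(N+T)(N+T)^\top$.

Because $f_R(\bar E_1)$ is skew-symmetric, $NT^\top+TN^\top=N\bar E^\top+\bar EN^\top$. Multiplying out, we see that both $B$ and $\bar A$ equal
\[
A+N\bar E^\top+\bar EN^\top+\cO(\epsilon_0^2).
\]
Also $A^m=A+\cO(\epsilon_0)$, so Lemma~\ref{lem:means} gives $A^m\in S^*(p,K)$ and $\tilde A=B+\cO(\epsilon_0^2)$. Both $\tilde A$ and $B$ are $A+\cO(\epsilon_0)$, so Lemma~\ref{lem:lip} gives $\tilde N=N+T+\cO(\epsilon_0^2)$.
\end{proof}

\section{Proof of Lemma \ref{lem:proj}}

\begin{proof}
Work in an orthonormal eigenbasis of $\Sigma$, so that $\Sigma$ is diagonal and $\Pi$ projects onto the first $K$ coordinates. The diagonal entries of $\Pi^m$ lie in $[0,1]$, and
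\[
\sum_{i\le K}(1-\Pi^m_{ii})=\sum_{i>K}\Pi^m_{ii}=\tfrac12\norm{D^m}_\rF^2 .
\]
Moreover $\langle\hat\Sigma^m,D^m\rangle\ge0$, because $\Pi^m$ maximizes $\langle\hat\Sigma^m,\cdot\rangle$ over orthogonal projectors of rank $K$. Since $D^m$ has rank at most $2K$,
\[
\tfrac\Delta2\norm{D^m}_\rF^2\le-\langle\Sigma,D^m\rangle\le\langle\cE^m,D^m\rangle\le\sqrt{2K}\,\Delta\epsilon\,\norm{D^m}_\rF .
\]
This is the first bound.

Next, $\Pi^m=\Pi+D^m$ commutes with $\Sigma+\cE^m$ and equals its own square. Averaging these two identities over $m$ gives
\begin{align*}
\Sigma\bar D-\bar D\Sigma&=\Pi\bar\cE-\bar\cE\Pi+\avg(D^m\cE^m-\cE^mD^m),\\
\bar D-\Pi\bar D-\bar D\Pi&=\avg(D^m)^2 .
\end{align*}
If exactly one of $i,j$ is at most $K$, the $(i,j)$ entry of the first left side is $(\lambda_i-\lambda_j)\bar D_{ij}$ with $|\lambda_i-\lambda_j|\ge\Delta$. Otherwise the $(i,j)$ entry of the second left side is $\pm\bar D_{ij}$. Taking Frobenius norms of the right sides, we obtain
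\[
\norm{\bar D}_\rF\le\frac{2\sqrt K\norm{\bar\cE}_2+2\sqrt{8K}\,\Delta\epsilon^2}{\Delta}+8K\epsilon^2
\le\frac{2\sqrt K}{\Delta}\norm{\bar\cE}_2+14K\epsilon^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:pca}}

\begin{proof}
We use Section~\ref{sec:3} with the Frobenius norm. Since $\norm N_\rF^2=\Tr A\le K\lambda_1^2$, condition \eqref{eq:ass} holds with $\sqrt KC$ in place of $C$.

(a) Expanding $A^m=(\Sigma+\cE^m)^2(\Pi+D^m)$ gives
\[
A^m-A=\Sigma^2D^m+(\Sigma\cE^m+\cE^m\Sigma)\Pi+\big[(\Sigma\cE^m+\cE^m\Sigma)D^m+(\cE^m)^2\Pi^m\big].
\]
The projectors have Frobenius norm $\sqrt K$. By Lemma~\ref{lem:proj}, the bracket is $\cO(\epsilon^2)$, and for $\epsilon\le1$,
\[
\max_m\norm{A^m-A}_\rF\lesssim\epsilon,\qquad\norm{\bar A-A}_\rF\lesssim\norm{\bar\cE}_2+\epsilon^2 .
\]
Suppose that $\epsilon\le c_0$ for a small enough constant $c_0\le1$. By Lemma~\ref{lem:means}, the algorithm is defined and $\tilde A=\bar A+\cO(\epsilon^2)=A+\cO(\epsilon)$. Lemma~\ref{lem:lip} then gives
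\[
\norm{\tilde N-N}_\rF\lesssim\norm{\tilde A-A}_\rF\lesssim\norm{\bar\cE}_2+\epsilon^2 .
\]

If $\epsilon>c_0$ and the algorithm is defined, a crude bound suffices. A geometric mean is at most the arithmetic mean, so
\[
\norm{\tilde N}_\rF\le\norm{\bar N}_\rF\le\max_m(\Tr A^m)^{1/2}\le\sqrt K(\lambda_1+\Delta\epsilon).
\]
Hence $\norm{\tilde N-N}_\rF\lesssim1+\epsilon\lesssim\min\{\epsilon,\epsilon^2\}$.

(b) Put $s_0=(r+t)/(Mn)$ and $s=(r+t+\log M)/n$, so that $s_0\le s$. Apply Lemma~\ref{lem:cov} to the full sample with parameter $t$, and to each machine with parameter $t+\log M$. By a union bound, with probability at least $1-2e^{-t}$,
\[
\norm{\bar\cE}_2\lesssim\sqrt{s_0}+s_0,\qquad\epsilon\lesssim\sqrt s+s .
\]
On this event $\epsilon^2\lesssim s$ if $s\le1$, and $\epsilon\lesssim s$ if $s>1$. Both assertions now follow from (a).
\end{proof}

\section{Proof of Proposition \ref{prop:int}}

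\begin{proof}
Set $E^m_{ij}=0$ for $i<j$. Then $Z=M\norm{\bar E}_\rF^2/\sigma^2$ is chi-squared with at most $pK$ degrees of freedom, so
\[
\mathbb P(Z>2pK)\le e^{-pK/2}\,\mathbb Ee^{Z/4}\le(2/e)^{pK/2}\le e^{-pK/8}.
\]
Outside this event, $\norm{\bar E}_\rF^2\le2pK\sigma^2/M\le2C$. By \eqref{eq:mean}, the entries of $\tilde N-N$ are $\bar E_{ij}$ off the diagonal and $N_{ii}(e^{\bar E_{ii}}-1)$ on it. As $\norm N_2\le\sqrt C$, we get $\norm{\tilde N-N}_\rF\lesssim\norm{\bar E}_\rF\lesssim1$. Therefore
\[
\norm{\tilde A-A}_\rF\le2\norm N_2\norm{\tilde N-N}_\rF+\norm{\tilde N-N}_\rF^2\lesssim\norm{\bar E}_\rF\le\sqrt{2pK\sigma^2/M}.\qedhere
\]
\end{proof}

\section{An Auxiliary Lemma}

The following standard inequality is used only in Theorem~\ref{thm:pca}(b). See \citet[Theorem 9]{KL17} or \citet[Section 9.2]{Vershynin18}.

\begin{lemma}[Covariance Concentration]\label{lem:cov}
Let $x_1,\dots,x_\ell$ be independent copies of a centered sub-Gaussian vector with covariance $\Sigma$, as in Section~\ref{sec:4}, and let $r=\Tr(\Sigma)/\norm\Sigma_2$. For every $t\ge1$, with probability at least $1-e^{-t}$,
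\[
\Big\|\frac1\ell\sum_{i=1}^\ell x_ix_i^\top-\Sigma\Big\|_2\le C'\norm\Sigma_2\Big(\sqrt{\frac{r+t}{\ell}}+\frac{r+t}{\ell}\Big),
\]
where $C'$ depends only on the sub-Gaussian constant.
\end{lemma}

\end{document}
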